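# A Short Proof of the Broken-Angle Theorem for Binary Quantified Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Yin, and Zhou proved that a quantified arc consistent binary Quantified Constraint Satisfaction Problem (QCSP) is satisfiable if it has a semi-compatible variable ordering that meets their broken-triangle and broken-angle conditions. We give a short, self-contained proof. First, we use the broken-angle condition to list the values of each existential variable in a fixed order, and we show by one induction that taking the first admissible value gives a solution. Second, we find a suitable variable ordering greedily whenever one exists. Finally, we adapt the choice of value to prove their min-of-max extension, in which the domains are totally ordered.

## Introduction

In a Quantified Constraint Satisfaction Problem (QCSP), some variables are chosen by an adversary, and each remaining variable must be assigned without knowing the adversary's later choices. The general problem is PSPACE-complete (Börner et al. 2003), which motivates the study of tractable classes. Hybrid classes are those that restrict the constraint network and its relations together; Cooper and Živný (2017) survey them. A well-known example for classical CSPs is the class defined by the Broken-Triangle Property (BTP) of Cooper, Jeavons, and Salamon (2010).

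Gao, Yin, and Zhou (2011) carried the BTP over to binary QCSPs. Their main result, Theorem 3 of the arXiv version (whose numbering we use), lets the BTP hold under an ordering in which existential variables are postponed beyond their blocks. It guarantees a solution under quantified arc consistency and a further condition, the broken-angle property.

Their proof is the only earlier one known to us. It first shows that the reordered problem is directional quantified globally consistent. It then builds a special solution tree for that problem, keeping labels equal across subtrees by a four-case comparison of values from different scenarios. Finally, it relinks the tree twice, between blocks and within blocks, to recover the original prefix.

Our proof treats one assignment at a time and uses the two properties separately. The broken-triangle property shows that a variable *has* a value compatible with all its predecessors in the new ordering. Some of these predecessors are still unknown when the variable must be assigned. The broken-angle property ranks the values, once and for all, by their compatibility with the unknown predecessors. So the best value allowed by the known predecessors works whenever any value does. No trees need to be built or transformed, and the solution is an explicit rule that can be evaluated in polynomial time.

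Two ingredients are familiar. Finding a common support in a chain of support sets is the argument of Cooper, Jeavons, and Salamon (2010), which Gao, Yin, and Zhou also use. Replacing a value by one with more supports is the neighbourhood substitutability of Freuder (1991); Naanaa (2009) studied a directional form, and Bordeaux, Cadoli, and Mancini (2009) studied quantified forms. Our contribution is to read the broken-angle property as a substitutability order, which removes the need to compare different scenarios.

## Preliminaries

### Problem Definitions

**Definition 1.** A *binary QCSP* $P^\Pi=(V,Q,\Pi,D,C)$ consists of a finite set $V$ of variables, a quantifier $Q(x)\in\{\exists,\forall\}$ and a finite nonempty domain $D(x)$ for each variable $x$, a linear ordering $\Pi$ of $V$ called the *prefix*, and a set $C$ of constraints. For each pair of distinct variables, $C$ specifies a relation $R_{yx}\subseteq D(y)\times D(x)$, with $R_{xy}$ its transpose. An unconstrained pair has the full relation.

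Values $\beta\in D(y)$ and $\gamma\in D(x)$ are *compatible* if $(\beta,\gamma)\in R_{yx}$. The *support set* of $\beta$ in $D(x)$ is $R_{yx}(\beta)=\{\gamma:(\beta,\gamma)\in R_{yx}\}$. An assignment is *consistent* if its values are pairwise compatible. A *block* is a maximal run of equally quantified variables in the prefix.

A *strategy* gives the value of each existential variable as a function of the universal variables that precede it in the prefix. These functions are the labels of the usual strategy tree. Each assignment to the universal variables then extends to an assignment to $V$, called a *scenario*. A strategy is a *solution* if all its scenarios are consistent, and $P^\Pi$ is *satisfiable* if it has a solution.

Two sets are *nested* if one contains the other. A *chain* is a family of pairwise nested sets.

### Consistency in QCSPs

The usual four cases of quantified arc consistency, one for each pair of quantifiers, amount to two conditions.

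**Definition 2.** $P^\Pi$ is *quantified arc consistent* if:

(A1) every support set is nonempty;

(A2) $R_{yu}=D(y)\times D(u)$ whenever $u$ is universal and $y$ precedes $u$ in the prefix.

There is a polynomial-time algorithm that either correctly reports that a binary QCSP is unsatisfiable or, by deleting values, produces a quantified arc consistent problem that is satisfiable exactly when the input is (Gent et al. 2008). We use this fact only in Corollary 1.

## The Broken-Angle Class

### Semi-compatible orderings

Let $\Delta$ be a second linear ordering of $V$, and let $P^\Delta$ be the problem with $\Delta$ as its prefix. We write $y\prec x$, and call $y$ a *predecessor* of $x$, if $y$ comes before $x$ in $\Delta$. From now on, "prefix" and "block" always refer to $\Pi$. The next three definitions restate those of Gao, Yin, and Zhou.

**Definition 3.** $\Pi$ is *semi-compatible* with $\Delta$ if $u\prec x$ whenever $u$ is universal and precedes $x$ in the prefix.

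**Definition 4.** $P^\Delta$ has the *broken-triangle property* (QBTP) if, for all $y\prec z\prec x$ and all compatible $\alpha\in D(y)$ and $\beta\in D(z)$, the sets $R_{yx}(\alpha)$ and $R_{zx}(\beta)$ are nested.

**Definition 5.** A triple $(y,z,x)$ with $y\preceq z\prec x$ has the *broken-angle property* (QBAP) if $R_{yx}(\alpha)$ and $R_{zx}(\beta)$ are nested for all $\alpha\in D(y)$ and $\beta\in D(z)$.

For these two sets $A$ and $B$, the original definitions require that $\gamma\in A$ and $\theta\in B$ imply $\theta\in A$ or $\gamma\in B$. This says that $A\setminus B$ and $B\setminus A$ are not both nonempty, which is nestedness.

We split the predecessors of an existential variable $x$ into two sets. The *hidden* predecessors $H(x)$ are those in later blocks than $x$. The *known* predecessors $K(x)$ are the rest. The set of existential variables in $H(x)$ is denoted by $\mathit{dif}(x)$; it is the set $\mathit{dif}(\Pi,\Delta,x)$ of Gao, Yin, and Zhou.

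### A solution from fixed value lists

**Theorem 1** (Gao, Yin, and Zhou 2011, Theorem 3). *Let $P^\Pi$ be a quantified arc consistent binary QCSP. Suppose that an ordering $\Delta$ meets the following conditions:*

1. *$\Pi$ is semi-compatible with $\Delta$;*
2. *$P^\Delta$ has the QBTP;*
3. *$(y,z,x)$ has the QBAP whenever $x$ is existential, $y,z\in\mathit{dif}(x)$, and $y\preceq z$.*

*Then $P^\Pi$ is satisfiable.*

*Proof.* Let $x$ be existential. The sets $R_{yx}(\beta)$ with $y\in H(x)$ and $\beta\in D(y)$ form a chain: those with $y$ existential are nested by condition 3, and the others equal $D(x)$ by (A2). Fix a list of $D(x)$ in which all these sets are initial segments, by listing the smallest set first, then the rest of the next smallest, and so on.

Given values $a(u)$ for the universal variables, treat the existential variables in the order $\prec$, and let $a(x)$ be **the first value on the list of $x$ that is compatible with $a(y)$ for all $y\in K(x)$**. We show by induction along $\prec$ that $a(x)$ is defined and is compatible with $a(y)$ for every $y\prec x$.

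If $x$ is universal, then every $y\prec x$ also precedes $x$ in the prefix by condition 1, so (A2) applies.

If $x$ is existential, the values $a(y)$ with $y\prec x$ are pairwise compatible by induction. Their support sets $R_{yx}(a(y))$ are therefore nested by condition 2, and they are nonempty by (A1). Hence some $\gamma\in D(x)$ lies in all of them. It follows that $a(x)$ is defined and is listed no later than $\gamma$. For $y\in K(x)$, it is compatible with $a(y)$ by its definition. For $y\in H(x)$, the set $R_{yx}(a(y))$ is an initial segment containing $\gamma$, so it also contains $a(x)$.

Thus $a$ is consistent. Moreover, $a(x)$ is computed from the values on $K(x)$, and no variable of $K(x)$ lies in a later block than $x$. By induction along $\prec$, the value $a(x)$ depends only on universal variables that precede $x$ in the prefix. The rule is therefore a strategy, and hence a solution. □

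The lists are obtained by sorting support sets. So, given $\Delta$, each move of this solution can be computed in polynomial time, although its strategy tree may be exponentially large.

**Example 1.** Take the prefix $\forall u\,\exists x\,\forall v\,\exists y$, the domains $D(u)=D(x)=\{0,1,2\}$ and $D(v)=D(y)=\{0,1\}$, and the constraints
$$u\in\{x,2\},\qquad y=v,\qquad x\le y+1.$$
This problem is quantified arc consistent. The QBTP fails in the prefix ordering, because $x=2$ and $v=0$ have the support sets $\{1\}$ and $\{0\}$ in $D(y)$. The ordering $u\prec v\prec y\prec x$ meets conditions 1–3, with $K(x)=\{u\}$ and $H(x)=\{v,y\}$.

The chain for $x$ is $\{0,1\}\subset\{0,1,2\}$, so we may use the list $0,1,2$. The rule answers $u=0,1,2$ with $x=0,1,0$ respectively, and it sets $y=v$. When $u=2$, the value $x=2$ is also compatible with $u$, but it loses to $v=0$. The list avoids it.

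**Corollary 1.** *If a binary QCSP has an ordering that meets conditions 1–3, then enforcing quantified arc consistency decides its satisfiability in polynomial time.*

*Proof.* Deleting values intersects all remaining support sets in $D(x)$ with the same set, so it preserves conditions 1–3. Unless the algorithm reports unsatisfiability, Theorem 1 applies to its output. □

Corollary 1 contains Theorems 1 and 2 of Gao, Yin, and Zhou. There, $\Delta$ equals $\Pi$ or only permutes existential variables within their blocks, so every $\mathit{dif}(x)$ is empty.

### Finding the ordering

The ordering can be built from its last variable backwards. This is the standard greedy argument for variable elimination; see Cooper, Jeavons, and Salamon (2010) and Cooper, El Mouelhi, and Terrioux (2019). It replaces the reduction to max-closed constraints in the original proof.

**Theorem 2** (Gao, Yin, and Zhou 2011, Theorem 4). *Given a binary QCSP, one can find in polynomial time an ordering that meets conditions 1–3 of Theorem 1, or determine that there is none.*

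*Proof.* For $x\in S\subseteq V$, say that $x$ *can close* $S$ if:

(i) when $x$ is universal, every other variable of $S$ precedes $x$ in the prefix;

(ii) compatible values of any two distinct variables of $S\setminus\{x\}$ have nested support sets in $D(x)$;

(iii) when $x$ is existential, the sets $R_{yx}(\beta)$ form a chain, where $y$ ranges over the existential variables of $S$ in later blocks than $x$, and $\beta\in D(y)$.

This can be tested in polynomial time. An ordering meets conditions 1–3 exactly when each $x$ can close $\{y:y\preceq x\}$.

Starting from $S=V$, repeatedly remove any variable that can close $S$. If $S$ becomes empty, the reverse of the removal order meets the conditions. Conversely, suppose that some ordering $\Delta$ meets them. A variable that can close a set can close every subset containing it, so the $\Delta$-last variable of any nonempty $S$ can close $S$. Hence the procedure never gets stuck. It makes at most $|V|^2$ tests. □

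## The Min-of-max Extendable Class

Now let every domain be totally ordered. We call nonempty sets $A,B\subseteq D(x)$ *aligned* if $\min(\max A,\max B)\in A\cap B$. Nested nonempty sets are always aligned.

**Definition 6.** The problem $P^\Delta$ is *min-of-max extendable* (QMME) if it satisfies Definition 4 with "aligned" in place of "nested". A triple is *extended QMME* if it satisfies Definition 5 with the same replacement.

Read literally, the original definition of an extended QMME triple also requires $\alpha$ and $\beta$ to be compatible with each other. We do not need this, so the next theorem covers both readings.

**Theorem 3** (Gao, Yin, and Zhou 2011, Theorem 5). *Let $P^\Pi$ be a quantified arc consistent binary QCSP with totally ordered domains. Suppose that an ordering $\Delta$ meets the following conditions:*

1. *$\Pi$ is semi-compatible with $\Delta$;*
2. *$P^\Delta$ is QMME;*
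3. *$(y,z,x)$ is extended QMME whenever $x$ is existential, $y,z\in\mathit{dif}(x)$, and $y\preceq z$.*

*Then $P^\Pi$ is satisfiable.*

*Proof.* We keep the induction of Theorem 1 and change only the choice of $a(x)$ for existential $x$. By condition 3 and (A2), the sets $R_{yx}(\beta)$ with $y\in H(x)$ and $\beta\in D(y)$ are pairwise aligned. Let $M$ be the set of their maxima, and let $L$ be the set of values of $x$ compatible with $a(y)$ for all $y\in K(x)$. Put
$$a(x)=\begin{cases}\min(L\cap M)&\text{if }L\cap M\neq\emptyset,\\ \max L&\text{otherwise.}\end{cases}$$
Again $a(x)$ is computed from the values on $K(x)$, so only the existential step of the induction needs checking. It is immediate if $x$ has no predecessor.

Otherwise, write $S_y=R_{yx}(a(y))$ for $y\prec x$. These sets are nonempty by (A1), and pairwise aligned by induction and condition 2. So the least of their maxima, say $\gamma=\max S_z$, lies in all of them. In particular $\gamma\in L$, so $a(x)$ is defined, and it lies in $S_y$ for all $y\in K(x)$. If $z\in K(x)$, then $L\subseteq S_z$ and so $\gamma=\max L$. If $z\in H(x)$, then $\gamma\in L\cap M$.

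If $L\cap M=\emptyset$, the first alternative holds and $a(x)=\gamma$, as required. If $L\cap M\neq\emptyset$, both alternatives give $a(x)\le\gamma$. In this case $a(x)=\max A$ for one of the sets $A$ that define $M$. For each $y\in H(x)$, the sets $A$ and $S_y$ are aligned and $\max A\le\gamma\le\max S_y$. Hence $a(x)\in S_y$. □

## Conclusions

We have reproved the broken-angle theorem of Gao, Yin, and Zhou, together with its recognition algorithm and its min-of-max extension, under the original hypotheses. The main proof consists of one fixed list for each existential variable and one induction along the auxiliary ordering.

That proof uses the broken-triangle property only to obtain the value $\gamma$. Theorem 1 therefore remains true, with its other hypotheses unchanged, if condition 2 is weakened to the following: every consistent assignment to the predecessors of an existential variable $x$ has a common support in $D(x)$. This may help with the quantified row convex and tree convex classes that Gao, Yin, and Zhou proposed for further study.
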